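# Robust Distributed Routing over Spatially Extended Links: Symmetry, Convergence, and Resilience

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence and resilience of locally responsive routing are known for dynamical flow networks whose links are well-mixed compartments. This paper examines when they survive on links that particles take time to cross. A link may be any order-preserving, mass-conserving input–output system that relaxes under constant inflow and discharges near capacity when heavily loaded. Lighthill–Whitham–Richards roads with an entrance queue are the main example. Nodes split their inflow according to the current total contents of their outgoing links, and there is no spillback.

On acyclic networks, positive locally responsive policies whose cross-derivatives satisfy a symmetry condition are shown to drive the flow to the limit predicted by the well-mixed model, for all such links, all initial conditions, and all constant inflows. The logit rule is symmetric at every gain. The weak and strong resilience of these policies remain equal to the min-cut capacity and to the minimum node residual capacity. Conversely, every strictly responsive policy that violates a triangle identity at a single point sustains periodic flows on suitable uncongested roads, and can lose throughput on a network that the well-mixed model certifies as resilient. For strictly responsive policies that depend only on differences of contents, symmetry is necessary and sufficient for convergence on all links. Acyclicity cannot be dropped: on a network with one loop and one exit, every strictly responsive policy oscillates on suitable roads.

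## I. Introduction

Dynamical flow networks describe how vehicles, packets, or goods accumulate on links while being routed to a destination. Como, Savla, Acemoglu, Dahleh, and Frazzoli [1], [2] showed that little information suffices to control them. Suppose that the topology is acyclic and that every node uses a *locally responsive* policy, which diverts flow from an outgoing link as that link fills. Then the flows converge to a unique limit. The least loss of capacity that reduces the throughput, called the *strong resilience*, is the minimum node residual capacity. For positive policies, the least loss that drives the throughput to zero, called the *weak resilience*, is the min-cut capacity.

In this theory a link is a well-mixed compartment, whose outflow is a function of its present content. The resulting equations are cooperative and nonexpansive in the $\ell_1$ norm. The analysis rests on these two properties, as does its extension to cycles and flow control in [3]. On a road or a production line, however, the outflow depends on the past inflow. Particles far down the link deter new ones from entering, and the closed loop no longer preserves the order between density profiles. It is noted in [1] that the spatially extended traffic models of [4] were developed without feedback routing.

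We ask whether the conclusions of [1], [2] are properties of the routing policies or artifacts of mixing. The answer involves a feature that plays no role in the well-mixed theory: whether the effect of link $j$ on the share of link $e$ matches the effect of $e$ on the share of $j$. With this symmetry, the conclusions hold for every link in a broad class, with no restriction on gains or travel times. Without it they can fail, already for a mixture of two logit populations.

Feedback routing on extended links is surveyed in [5], with emphasis on modeling and well-posedness. The stability analyses in [6], [7] use well-mixed routes, and [6] shows that delayed information can cause oscillations. For gradient-based load balancing with latencies, [8] proves local stability under step-size conditions, and [9] gives a Lyapunov analysis of a related scheme. There the feedback is a delayed workload, whereas ours counts all particles currently on a link. To our knowledge, no earlier work proves global convergence of locally responsive routing on networks of kinematic-wave links, or identifies symmetry as the condition for it.

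Several ingredients of the proofs are known. Our Lyapunov functional follows the idea of counterclockwise, or negative imaginary, systems [10], [11], which has been applied to potential games in [12]. It is built from entropies of Kružkov type [13], obtained from order preservation as in Crandall and Tartar [14]. The triangle identity is Kolmogorov's reversibility criterion, and our results are a deterministic counterpart of the connection between reversibility and insensitivity in queueing networks [15], [16].

The contributions are the following: (i) we prove that symmetric policies converge globally on acyclic networks of arbitrary links, including in overload; (ii) we compute their weak and strong resilience; (iii) we show that every strictly responsive policy violating the triangle identity can oscillate and lose throughput, which yields an exact characterization among those depending on differences of contents; (iv) we show that no strictly responsive policy converges for all roads on the simplest cyclic network.

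Section II introduces the model, and Section III states the results. Sections IV and V prove convergence and resilience. Section VI constructs the periodic solutions.

We write $x^+=\max\{x,0\}$, $\mathbf 1_I$ for the indicator of a set $I$, and $\partial_j=\partial/\partial\rho_j$. For a vector $G$ and an index set $K$, we put $G_K=\sum_{e\in K}G_e$. The sets of links leaving and entering a node $v$ are $\mathcal E_v^+$ and $\mathcal E_v^-$. Flows are measurable functions of time, and inequalities and limits involving them hold up to null sets.

## II. Dynamical flow networks with extended links

### A. Links

Let $\mathcal Z$ be the set of bounded measurable functions $\mathbb R\to\mathbb R_+$ that vanish on some half-line $(-\infty,t_0]$.

**Definition 1 (Link).** A *link* of capacity $c\in(0,\infty)$ is a causal map from inflows $z\in\mathcal Z$ to outflows $f\in\mathcal Z$, with $f\le c$, whose *content*
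$$\rho(t)=\int_{-\infty}^t(z-f)$$
is nonnegative. It has a continuous, strictly increasing *steady content* $m:[0,c)\to\mathbb R_+$, with $m(0)=0$, and satisfies the following.

- **(L1)** If $z\le z'$, then $f\le f'$.
- **(L2)** For all $k\in[0,c)$ and $\Lambda,B,\varepsilon>0$, there is $T$ such that, if $z\le\Lambda$, $\rho(s)\le B$, and $z=k$ on $[s,\infty)$, then $|f-k|\le\varepsilon$ and $|\rho-m(k)|\le\varepsilon$ on $[s+T,\infty)$.
- **(L3)** For all $k\in[0,c)$ and $\Lambda>0$, there is $B$ such that, if $z\le\Lambda$, then $f(t)\ge k$ whenever $\rho(t)\ge B$.

The *flow function* of the link is $\mu(x)=\sup\{k\in[0,c):m(k)\le x\}$.

The function $\mu$ is continuous and nondecreasing, and $\mu(m(k))=k$. It describes steady states only: in general $f(t)\neq\mu(\rho(t))$.

**Lemma 1 (Comparison).** *Let $z,z'$ be inflows to a link, and let $\rho''$ be the content produced by $\max\{z,z'\}$.*

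*(i) If $z\le z'$, then $\rho\le\rho'$.*

*(ii) For $s<t$,*
$$\int_s^t(f-f')^++(\rho(t)-\rho'(t))^+\le\int_s^t(z-z')^++\rho''(s)-\rho'(s).\tag{1}$$

*(iii) If $z\le k<c$, then $f\le k$.*

*(iv) For $k<k'<c$, there is $T$ such that $z\ge k'$ on $[s,t]$ implies $f\ge k$ on $[s+T,t]$.*

*(v) If $z(t)\to\kappa\le c$, then $f(t)\to\kappa$.*

*Proof.* (i) Switch both inflows off at time $t$. By (L2) with $k=0$, each content at time $t$ equals the integral of the subsequent outflow. Now apply (L1).

(ii) Let $f''$ be the outflow produced by $\max\{z,z'\}$. Then $(f-f')^+\le f''-f'$ and $(\rho-\rho')^+\le\rho''-\rho'$, while $\rho''-\rho'$ has derivative $(z-z')^+-(f''-f')$.

(iii) Compare $z$ with $k\mathbf 1_{[s,\infty)}$, use (L2), and let $s\to-\infty$.

(iv) Compare $z$ with $k'\mathbf 1_{[s,t]}$, and use causality and (L2).

(v) The lower bound follows from (iv). If $\kappa<k<c$ and $s$ is large, then $z$ is dominated by the inflow equal to $z$ before $s$ and to $k$ afterwards. Hence $\limsup f\le k$. ∎

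### B. Examples

**Example 1 (Well-mixed link).** In [1], $\dot\rho=z-\mu(\rho)$ and $f=\mu(\rho)$, where $\mu$ is Lipschitz, bounded, and strictly increasing, with $\mu(0)=0$.

**Example 2 (Road).** Consider a Lighthill–Whitham–Richards road with a concave fundamental diagram of maximum $c$, a free exit, and an unbounded entrance queue. Let $m(k)$ be its length times the least density carrying flow $k$. Thus $m$ is convex, continuous, and strictly increasing on $[0,c]$. The Lax–Hopf formula [17], [18] gives the cumulative outflow $F$ in terms of the cumulative inflow $Z$:
$$F(t)=\min_{r\le t}\{Z(r)+\beta(t-r)\},\qquad \beta(u)=\max_{0\le k\le c}\{ku-m(k)\}.\tag{2}$$
We take (2) as the definition of a *road*. Its content, which includes the queue, is
$$\rho(t)=\max_{u\ge0}\Big\{\int_{t-u}^t z-\beta(u)\Big\}.\tag{3}$$
The case $m(k)=\tau k$ is a point queue followed by a delay $\tau$.

**Proposition 1.** *Well-mixed links and roads are links. So is the series connection of two links, with $c=\min\{c_1,c_2\}$ and $m=m_1+m_2$.*

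*Proof.* For well-mixed links, this follows from the comparison principle for scalar differential equations.

For a road, $\beta$ is convex, nondecreasing, and $c$-Lipschitz, with $\beta(0)=0$. Hence $F\le Z$, and $F$ is nondecreasing and $c$-Lipschitz. To prove (L1), let $z\le z'$ have cumulative flows $Z,F$ and $\bar Z,\bar F$. We need
$$\bar F(s)+F(t)\le\bar F(t)+F(s),\qquad s<t.$$
Let $r$ and $\bar r$ be minimizers for $F(s)$ and $\bar F(t)$. If $\bar r\le r$, test $\bar F(s)$ at $\bar r$ and $F(t)$ at $r$, and use the convexity of $\beta$. Otherwise, test $\bar F(s)$ at $r$ and $F(t)$ at $\bar r$, and use that $\bar Z-Z$ is nondecreasing.

In the setting of (L2), superadditivity of $\beta$ bounds the terms of (3) with $u\ge t-s$ by
$$B+k(t-s)-\beta(t-s)\le B+m(c)-(c-k)(t-s).$$
The other terms equal $ku-\beta(u)$, whose maximum $m(k)$ is attained at a finite $u$. So $\rho=m(k)$ and $f=k$ once $t-s$ is large. For (L3), a maximizer $u$ in (3) satisfies $u\ge\rho(t)/\Lambda$. Testing $F(t-h)$ at $r=t-u$ shows that $f(t)$ is at least the left derivative of $\beta$ at $u$, which tends to $c$ as $u\to\infty$.

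For a series connection, (L1) is clear, and $f\le c$ by Lemma 1(iii). For (L2), the first outflow lies in $[(k-\varepsilon)^+,k+\varepsilon]$ after a uniform time. Comparison with these two constant inflows, and continuity of $m_2$, control the second link. For (L3), a large total content makes one of the two contents large. If it is the second, apply (L3) to that link. If it is the first, then it has been large for a long time, since $z\le\Lambda$. Apply (L3) to the first link and Lemma 1(iv) to the second. ∎

### C. Networks and routing policies

Except in Theorem 4, the topology is a finite acyclic multigraph with link set $\mathcal E$ and topologically ordered nodes $0,\dots,n$. The origin $0$ is the only node with no incoming link, and the destination $n$ is the only node with no outgoing link. We put $C_v=\sum_{e\in\mathcal E_v^+}c_e$.

**Definition 2 (Locally responsive policy [1]).** A *routing function* at $v<n$ is a $C^1$ map $G$ from $\mathbb R_+^{\mathcal E_v^+}$ to the probability vectors on $\mathcal E_v^+$. It is *locally responsive* if

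- **(a)** $\partial_jG_e\ge0$ for $j\ne e$;
- **(b)** $G_K\to0$ whenever the contents on a proper subset $K$ tend to infinity while the others stay bounded.

It is *positive* if every $G_e$ is everywhere positive. It is *strictly responsive* if it is locally responsive and positive, and the inequalities in (a) are strict. A *policy* is a family $\{G^v\}_{v<n}$ of routing functions, and it has one of these properties if each $G^v$ does.

Given a constant inflow $\lambda_0>0$, the *dynamical flow network* is
$$z_e(t)=\lambda_v(t)\,G^v_e(\rho^v(t)),\qquad e\in\mathcal E_v^+,\quad t\ge0,\tag{4}$$
where $\rho^v=(\rho_e)_{e\in\mathcal E_v^+}$ and $\lambda_v=\sum_{e\in\mathcal E_v^-}f_e$ for $v>0$. An *initial condition* is an arbitrary choice of the inflows before time $0$. By (1), two inflows with the same past satisfy $|\rho(t)-\rho'(t)|\le\int_0^t|z-z'|$. Picard iteration, node by node, therefore gives a unique solution.

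**Lemma 2.** *Let $G$ be locally responsive at $v$.*

*(i) If $K=\{e:x_e>y_e\}$, then $G_K(x)\le G_K(y)$.*

*(ii) If $p_e>0$ and $\sum_ep_e>1$, then for every $B\ge0$ there is $x$ with $x_e\ge B$ and $G_e(x)\le p_e$ for all $e$.*

*(iii) If $0\le\lambda<C_v$, the system*
$$\lambda G_e(x)=\mu_e(x_e),\qquad e\in\mathcal E_v^+,\tag{5}$$
*has a solution, and all solutions give the same vector $\mu(x)$.*

*Proof.* (i) Move from $y$ to $x$ by raising the coordinates in $K$ and then lowering the others. By (a), the first move does not decrease $1-G_K$, and the second does not increase $G_K$.

(ii) Let $X$ be the set of $x$ such that, for each $e$, $x_e\ge B$ and either $x_e=B$ or $G_e(x)\ge p_e$. It is closed and nonempty. Each of its points has a coordinate equal to $B$, so (b) implies that $X$ is bounded. Let $x$ maximize $\sum_ex_e$ on $X$. If $G_e(x)>p_e$, then by (a) a small increase of $x_e$ stays in $X$, a contradiction.

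(iii) The case $\lambda=0$ is trivial. Otherwise choose $k_e\in(0,c_e)$ with $\sum_ek_e>\lambda$. Applying (ii) with $p_e=k_e/\lambda$ and $B=\max_em_e(k_e)$ shows that the closed set $\{x:\lambda G(x)\le\mu(x)\}$ is nonempty. A minimizer of $\sum_ex_e$ on it solves (5), since a coordinate with strict inequality could be lowered. If $x$ and $y$ both solve (5), then (i) gives $\sum_e(\mu_e(x_e)-\mu_e(y_e))^+\le0$. Exchanging $x$ and $y$ gives $\mu(x)=\mu(y)$. ∎

The *well-mixed limit flow* $f^*$ is defined node by node. Let $\lambda_0^*=\lambda_0$ and $\lambda_v^*=\sum_{e\in\mathcal E_v^-}f_e^*$. If $\lambda_v^*<C_v$, put $f_e^*=\mu_e(x_e)$ on $\mathcal E_v^+$, where $x$ solves (5) with $\lambda=\lambda_v^*$. Otherwise put $f_e^*=c_e$. This vector depends on the links only through their flow functions. For well-mixed links, it is the limit flow of [1, Theorem 1].

### D. Perturbations and resilience

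We follow [1]. An *admissible perturbation* replaces the links by arbitrary links with $\tilde\mu_e\le\mu_e$. Its *magnitude* is $\delta=\sum_e\delta_e$, where $\delta_e=\sup(\mu_e-\tilde\mu_e)$. Its *stretching coefficient* is $\max_e\tilde m_e(\tilde c_e/2)/m_e(c_e/2)$. The policy is unchanged.

A network is *$\alpha$-transferring* if $\liminf_{t\to\infty}\lambda_n(t)\ge\alpha\lambda_0$ for every initial condition. For $\theta\ge1$, let $\gamma_{\alpha,\theta}$ be the infimum magnitude of the perturbations with stretching coefficient at most $\theta$ under which this fails. The *strong* and *weak resilience* are
$$\gamma_1=\lim_{\theta\to\infty}\gamma_{1,\theta},\qquad\gamma_0=\lim_{\theta\to\infty}\lim_{\alpha\downarrow0}\gamma_{\alpha,\theta}.$$
We denote the min-cut capacity by $C$, and the minimum node residual capacity by
$$R=\min_{v<n}\sum_{e\in\mathcal E_v^+}(c_e-f_e^*)=\min_{v<n}\,(C_v-\lambda_v^*)^+.$$

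## III. Main results and discussion

**Definition 3 (Symmetric policy).** A positive, locally responsive routing function is *symmetric* if there are continuous functions $w_e:(0,1]\to(0,\infty)$ such that
$$w_e(G_e)\,\partial_jG_e=w_j(G_j)\,\partial_eG_j\qquad\text{for all }e,j.\tag{6}$$

**Example 3 (Symmetric policies).** Let each particle choose the link minimizing $a_e\rho_e+\xi_e$, where $a_e>0$ and the integrable random vector $\xi$ makes $G$ positive and $C^1$. The choice probabilities are the gradient of the expected minimum cost [19], so (6) holds with $w_e=a_e$. This covers probit and nested logit rules, and the logit policy of [1, Example 2]. The power rule $G_e\propto(b_e+a_e\rho_e)^{-\eta}$, with positive parameters, is symmetric with $w_e(g)=a_eg^{1/\eta}$.

The first result says that symmetric policies are insensitive to what happens inside the links.

**Theorem 1 (Global convergence on arbitrary links).** *Consider an acyclic network of arbitrary links with a symmetric policy. For every $\lambda_0>0$ and every initial condition, the solution of (4) satisfies $f(t)\to f^*$.*

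*Proof.* See Section IV. ∎

The mechanism is simplest for the logit rule with constant inflow, where $z=\nabla H(\rho)$ for a concave function $H$. Then
$$\frac{d}{dt}H(\rho)=\tfrac12|z-f|^2+\tfrac12\big(|z|^2-|f|^2\big).$$
A link can delay fluctuations of its inflow, but it cannot create them, so the integral of the last term is bounded below. If the contents are bounded, this leaves only a finite budget for $\int|z-f|^2$.

**Theorem 2 (Resilience).** *Under the assumptions of Theorem 1, $\gamma_0=C$ and $\gamma_1=R$.*

*Proof.* See Section V. ∎

Multiplying three instances of (6) gives the *triangle identity*
$$\partial_jG_e\;\partial_lG_j\;\partial_eG_l=\partial_lG_e\;\partial_jG_l\;\partial_eG_j\qquad\text{for distinct }e,j,l.\tag{7}$$
The next result shows that it is necessary.

**Theorem 3 (Oscillation and throughput loss).** *Let $G$ be a strictly responsive routing function on $d\ge3$ links that violates (7) at some point, and let $\lambda_0>0$.*

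*(i) There are $d$ parallel roads, each of capacity greater than $\lambda_0$, on which (4) has a periodic solution with nonconstant outflow vector.*

*(ii) There is an acyclic network of roads, with $G$ at the origin and symmetric routing functions elsewhere, such that $R>0$ and yet, without any perturbation, some solution satisfies*
$$\limsup_{t\to\infty}\frac1t\int_0^t\lambda_n<\lambda_0 .$$

*Proof.* See Section VI. ∎

**Example 4 (Two logit populations).** On three links, let half of the particles use the weights $e^{-\rho_1},e^{-\rho_2},e^{-\rho_3}$, and the other half the weights $e^{2-2\rho_1},2e^{1-\rho_2},3e^{1-\rho_3}$. The mixture is strictly responsive, so it converges on well-mixed links by [1]. Each population alone converges on all links by Theorem 1. At $\rho=(1,1,1)$, however,
$$72\,(\partial_2G_1,\partial_3G_2,\partial_1G_3)=(6,10,10),\qquad72\,(\partial_3G_1,\partial_2G_3,\partial_1G_2)=(7,10,8).$$
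The two products differ, so Theorem 3 applies.

For routing functions that only compare contents, the two conditions coincide.

**Corollary 1 (Exact characterization).** *Let $G$ be strictly responsive on $d\ge2$ parallel links, and let $\lambda_0>0$. Suppose that $G$ depends only on the differences $a_e\rho_e-a_j\rho_j$, for some constants $a_e>0$. The following are equivalent:*

*(i) $a_e\,\partial_jG_e=a_j\,\partial_eG_j$ everywhere, for all $e,j$;*

*(ii) the flows converge for all links and all initial conditions;*

*(iii) the flows converge for all roads and all initial conditions.*

*Proof.* See Section VI. ∎

Finally, consider the simplest cyclic network. Link $1$ goes from the origin to the destination, and link $2$ leaves the origin and returns to it, so that
$$z_e=(\lambda_0+f_2)\,G_e(\rho_1,\rho_2),\qquad e=1,2.\tag{8}$$

**Theorem 4 (One loop).** *For every strictly responsive $G$, symmetric or not, and every $\lambda_0>0$, there are two roads on which (8) has a periodic solution with $f_1$ nonconstant and both inflows below capacity.*

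*Proof.* See Section VI. ∎

## IV. Proof of Theorem 1

We first construct storage functions for one link. We then combine them into a Lyapunov functional for one node, and conclude by induction.

Fix a link and an inflow $z$. For $k\in[0,c)$, let $f^{k,t}$ and $\rho^{k,t}$ be the outflow and the content when the inflow equals $z$ before time $t$ and $k$ afterwards. Define
$$S(k,t)=\int_t^\infty(f^{k,t}-k)^+.$$
By (1), the integral over a bounded interval is continuous in $k$, so $S$ is measurable in $k$.

**Lemma 3 (Storage).** *For $k\in[0,c)$ and $s<t$,*
$$(\rho(t)-m(k))^+\le S(k,t)\le\rho(t),\tag{9}$$
$$S(k,t)-S(k,s)\le\int_s^t\big[(z-k)^+-(f-k)^+\big].\tag{10}$$

*Proof.* By (L2), $\int_t^T(f^{k,t}-k)\to\rho(t)-m(k)$ as $T\to\infty$. This gives the lower bound. For the upper bound, apply (1) from time $t$ with $z'=k\mathbf 1_{[t,\infty)}$, whose outflow is at most $k$ by Lemma 1(iii).

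The inflows that produce $f^{k,t}$ and $f^{k,s}$ differ only on $[s,t]$. Hence (1) gives
$$\int_s^t(f-k)^++S(k,t)\le S(k,s)+\int_s^\infty(f^{k,t}-f^{k,s})^+\le S(k,s)+\int_s^t(z-k)^+ .$$
This is (10). ∎

The lower bound in (9) is nearly attained after a long period of nearly constant inflow.

**Lemma 4 (Settling).** *Let $[r_i,s_i]$ be intervals whose lengths tend to infinity. Suppose that $\rho(r_i)$ is bounded and that $\sup_{[r_i,s_i]}|z-\kappa|\to0$, where $\kappa\le c$. Then $\mu(\rho(s_i))\to\kappa$, and*
$$S(k,s_i)-(\rho(s_i)-m(k))^+\to0\qquad\text{for every }k\in[0,c)\setminus\{\kappa\}.$$

*Proof.* Let $f^i$ and $\rho^i$ be produced by the inflow $k\mathbf 1_{[r_i,\infty)}$. Then $f^i\le k$, and $\rho^i(s_i)\to m(k)$ by (L2).

Suppose that $k<\kappa$. For large $i$ we have $f^{k,s_i}\ge f^i$, so
$$S(k,s_i)-\big(\rho(s_i)-m(k)\big)=\int_{s_i}^\infty(k-f^{k,s_i})^+\le\int_{s_i}^\infty(k-f^i)=m(k)-\rho^i(s_i)\to0.$$
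In particular, $\liminf\rho(s_i)\ge m(k)$.

Suppose that $k>\kappa$. For large $i$, both $f^{k,s_i}$ and $f^i$ are at most $f^{k,r_i}$. Hence, by (L2),
$$S(k,s_i)\le\int_{s_i}^\infty(f^{k,r_i}-f^i)=\rho^{k,r_i}(s_i)-\rho^i(s_i)\to0.$$
In particular, $\limsup\rho(s_i)\le m(k)$.

Both claims now follow from (9) and the continuity of $\mu$. ∎

Consider next the *local system* $z_e=\lambda(t)G_e(\rho)$ at a node $v$ with $d$ outgoing links. Here $G$ is symmetric, and $\lambda(t)$ is bounded and converges to $\lambda^*$.

**Lemma 5 (Lyapunov argument).** *Let $\lambda^*>0$, $T_i\to\infty$, and $t_i-T_i\to\infty$. If $\rho$ is bounded on the union of the intervals $I_i=[t_i-T_i,t_i]$, then every limit point of $\rho(t_i)$ solves (5) with $\lambda=\lambda^*$.*

*Proof.* Pass to a subsequence with $\rho(t_i)\to x$. Choose $B$ such that all contents are at most $B-1$ on the intervals. Let $Q=[0,B]^d$ and $g=\min_Q\min_eG_e>0$. Extend $w_e$ from $[g,1]$ to $\mathbb R_+$ continuously by constants, and put
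$$\psi_e(y)=\int_0^yw_e(k/\lambda^*)\,dk,\qquad\Psi_e(y)=\int_0^y\psi_e=\int_0^\infty(y-k)^+\psi_e'(k)\,dk.$$
The derivatives $\psi_e'$ are bounded, and they are at least $2a$ for some $a>0$.

The vector field $(\psi_e(\lambda^*G_e))_e$ on $Q$ has Jacobian $A_{ej}=\lambda^*w_e(G_e)\partial_jG_e$. This matrix is symmetric by (6), so the field is the gradient of a function $H$. With $u_e=1/w_e(G_e)$, the identity $\sum_eG_e=1$ gives $Au=0$. Therefore, by (a),
$$\xi^TA\xi=-\tfrac12\sum_{e\ne j}A_{ej}u_eu_j\Big(\frac{\xi_e}{u_e}-\frac{\xi_j}{u_j}\Big)^2\le0,$$
and $H$ is concave. Define
$$\Omega(y)=\sum_e\int_0^{c_e}(y_e-m_e(k))^+\psi_e'(k)\,dk-H(y),$$
$$V(t)=\sum_e\int_0^{c_e}S_e(k,t)\,\psi_e'(k)\,dk-H(\rho(t)).$$
The function $\Omega$ is convex, and $\partial_e\Omega(y)=\psi_e(\mu_e(y_e))-\psi_e(\lambda^*G_e(y))$. Its critical points are thus the solutions of (5) in $Q$. By (9), $V$ is bounded on the intervals, and $V(t)\ge\Omega(\rho(t))$.

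Integrate (10) against $\psi_e'(k)\,dk$, and note that $(f_e-k)^+=0$ for $k\ge c_e$. For $s<t$ in $I_i$, this gives
$$V(t)-V(s)\le\int_s^t\sum_e\big[\Psi_e(z_e)-\Psi_e(f_e)-\psi_e(\lambda^*G_e)(z_e-f_e)\big].$$
Strong convexity yields $\Psi_e(z_e)-\Psi_e(f_e)\le\psi_e(z_e)(z_e-f_e)-a(z_e-f_e)^2$. Since the flows are bounded, there is a constant $b$ such that
$$V(t)-V(s)\le-a\int_s^t|\dot\rho|^2+b\int_s^t|\lambda-\lambda^*|.\tag{11}$$

Decrease the $T_i$, keeping $T_i\to\infty$, so that $\varepsilon_i:=b\int_{I_i}|\lambda-\lambda^*|\to0$. By (11), the integrals $\int_{I_i}|\dot\rho|^2$ are bounded. Divide $I_i$ into $\lfloor T_i^{2/3}\rfloor$ equal parts. By the Cauchy–Schwarz inequality, one of them, say $[r_i,s_i]$, satisfies $\int_{r_i}^{s_i}|\dot\rho|=O(T_i^{-1/6})$.

Along a further subsequence, $\rho\to y$ and $z\to\lambda^*G(y)$ uniformly on $[r_i,s_i]$, for some $y\in Q$. Since $\dot\rho_e\ge z_e-c_e$ and $s_i-r_i\to\infty$, we have $\lambda^*G_e(y)\le c_e$. Lemma 4 shows that $y$ solves (5), so $y$ minimizes $\Omega$ on $Q$. The same lemma, with (9) and dominated convergence, gives $V(s_i)\to\Omega(y)$. Hence
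$$\Omega(\rho(t_i))\le V(t_i)\le V(s_i)+\varepsilon_i\to\min_Q\Omega,$$
and $x$ also minimizes $\Omega$. We have $x_e<B$. We also have $x_e>0$, because $\partial_e\Omega<0$ where the $e$-th coordinate vanishes. Thus $x$ is a critical point. ∎

**Lemma 6 (Convergence of the local system).** *If $\lambda^*<C_v$, then $f(t)\to\mu(x)$, where $x$ solves (5) with $\lambda=\lambda^*$. If $\lambda^*\ge C_v$, then $f_e(t)\to c_e$ for all $e\in\mathcal E_v^+$.*

*Proof.* If $\lambda^*=0$, use Lemma 1(v).

Let $0<\lambda^*<C_v$. Choose $\lambda'$ and $k_e\in(0,c_e)$ with $\lambda^*<\lambda'<\sum_ek_e$. By (L3) and Lemma 2(ii), there is $y$ such that $\lambda'G_e(y)\le k_e$ for all $e$, and $f_e\ge k_e$ whenever $\rho_e\ge y_e$. Put $K=\{e:\rho_e(t)>y_e\}$. For almost every large $t$, Lemma 2(i) gives
$$\frac d{dt}\sum_e(\rho_e-y_e)^+=\sum_{e\in K}(z_e-f_e)\le\lambda'G_K(y)-\sum_{e\in K}k_e\le0.$$
So $\rho$ is bounded, and all its limit points solve (5) by Lemma 5. By Lemma 2(iii), $z(t)\to\mu(x)$. Lemma 1(v) gives the claim.

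Let $\lambda^*\ge C_v$. Suppose that $t_i\to\infty$ and $\rho(t_i)\to x\in[0,\infty]^d$, and put $K=\{e:x_e=\infty\}$.

The set $K$ cannot be both nonempty and proper. If it were, then for fixed $T$, property (b) and the boundedness of $\dot\rho$ would give $G_K\to0$ uniformly on $[t_i-T,t_i]$. It would follow that
$$\sum_{e\notin K}x_e\ge T\Big(\lambda^*-\sum_{e\notin K}c_e\Big)\ge T\sum_{e\in K}c_e$$
for every $T$, which is impossible.

Suppose that $K$ is empty. Since $\frac d{dt}\sum_e\rho_e\ge\lambda(t)-\lambda^*$, the contents are bounded on $[t_i-T_i,t_i]$ if $T_i\to\infty$ slowly enough. Lemma 5 gives $\lambda^*G_e(x)=\mu_e(x_e)\le c_e$. Summing over $e$ forces $\lambda^*G_e(x)=c_e$ for all $e$.

Now fix $e$ and $k<k'<c_e$. Take $B$ from (L3) and $T$ from Lemma 1(iv), and let $B'=B+c_e(T+1)$. By the two preceding paragraphs, at all large times either $\rho_e>B'$ or $z_e\ge k'$. If $\rho_e(t)\ge B$, then $f_e(t)\ge k$. If $\rho_e(t)<B$ and $t$ is large, then $\rho_e<B'$ on $[t-T-1,t]$. Hence $z_e\ge k'$ there, and $f_e\ge k$ on $[t-1,t]$. Thus $\liminf f_e\ge k$ for every $k<c_e$. ∎

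Theorem 1 follows by induction on $v$. If the flows converge to $f^*$ on all links with tail smaller than $v$, then $\lambda_v(t)\to\lambda_v^*$, and Lemma 6 extends the convergence to $\mathcal E_v^+$. ∎

## V. Proof of Theorem 2

Theorem 1 applies to every perturbed network, so it suffices to study the limit flows $\tilde f^*$. The arguments are adapted from [1], [2]. We include them because our flow functions need not be strictly increasing. Note that every $\lambda_v^*$ is positive, and that
$$\lambda_n^*=\lambda_0-\sum_{v<n}(\lambda_v^*-C_v)^+.\tag{12}$$
The same holds after any perturbation.

*Upper bounds.* Running the clock of a link at speed $\sigma\in(0,1)$ gives a link with flow function $\sigma\mu_e$. This perturbation has magnitude $(1-\sigma)c_e$ and stretching coefficient $1$.

Apply it to the links of a minimum cut, with $\sigma C<\alpha\lambda_0$. No node emits more limit flow than it receives, so $\tilde\lambda_n^*\le\sigma C$. Hence $\gamma_0\le C$.

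Apply it instead to the links leaving a node $v$, with $\sigma C_v<\lambda_v^*$. The limit inflow of $v$ is unchanged, so $\tilde\lambda_n^*<\lambda_0$ by (12). Hence $\gamma_1\le(C_v-\lambda_v^*)^+$ for every $v<n$, and $\gamma_1\le R$.

*Weak resilience.* Consider a perturbation with $\delta\le C-\varepsilon$ and stretching coefficient at most $\theta$. Every cut retains capacity at least $\varepsilon$, so some origin–destination path consists of links with $\tilde c_e\ge\varepsilon/|\mathcal E|$.

For each link $e\in\mathcal E_v^+$, evaluate $G^v_e$ at the point with $e$-th coordinate $\theta m_e(c_e/2)$ and all other coordinates zero. Let $b_\theta>0$ be the least of these values over the network. If $\tilde f_e^*<\tilde c_e/2$, then the perturbed system (5) at $v$ has a solution with $\tilde x_e\le\theta m_e(c_e/2)$, and (a) gives $\tilde f_e^*\ge b_\theta\tilde\lambda_v^*$. Following the path,
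$$\tilde\lambda_n^*\ge b_\theta^{\,n}\min\{\lambda_0,\ \varepsilon/(2|\mathcal E|)\}.$$
So $\gamma_{\alpha,\theta}\ge C-\varepsilon$ for small $\alpha$, and $\gamma_0\ge C$.

*Strong resilience.* Let $\delta<R$. Write $\delta^v$ for the sum of $\delta_e$ over $\mathcal E_v^+$. Let $P_v$ be the sum of $(\tilde f_e^*-f_e^*)^+$ over the links with tail smaller than $v$ and head at least $v$. We prove by induction that $P_v\le\sum_{u<v}\delta^u$, which is trivial for $v=0$. The bound at $v$ implies
$$\tilde\lambda_v^*\le\lambda_v^*+P_v<C_v-\delta^v\le\tilde C_v.\tag{13}$$
Let $x$ and $\tilde x$ solve the nominal and perturbed systems (5) at $v$, and let $K=\{e:\tilde x_e>x_e\}$. Outside $K$ we have $\tilde f_e^*\le f_e^*$, and on $K$ we have $\tilde f_e^*\ge f_e^*-\delta_e$. By Lemma 2(i),
$$\sum_{e\in\mathcal E_v^+}(\tilde f_e^*-f_e^*)^+\le\tilde\lambda_v^*G_K(\tilde x)-\lambda_v^*G_K(x)+\delta^v\le(\tilde\lambda_v^*-\lambda_v^*)^++\delta^v.$$
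Hence $P_{v+1}\le P_v+\delta^v$, which completes the induction. By (12) and (13), $\tilde\lambda_n^*=\lambda_0$. So $\gamma_1\ge R$. ∎

## VI. Proofs of Theorems 3 and 4

We find small periodic solutions for links that act as pure delays, and then realize them on roads. The first lemma is a two-parameter form of Hopf bifurcation (cf. [20]), proved here under the regularity we have. Let $Y$ be the space of continuous, $2\pi$-periodic, $\mathbb R^q$-valued functions with zero mean, with the supremum norm. Fourier coefficients are denoted by $\hat y_\nu$.

**Lemma 7 (Periodic solutions).** *Let $\Phi(y,p)\in Y$ be continuous near $(0,p^\circ)\in Y\times\mathbb R^2$. Suppose that $\Phi(y,p)=L(p)y+r(y,p)$, with $\|r\|=o(\|y\|)$ uniformly in $p$. Suppose that $L(p)$ multiplies $\hat y_\nu$ by a matrix $L_\nu(p)$, which is $C^1$ in $p$ and bounded uniformly in $\nu$ and $p$. Put $M_\nu=i\nu I-L_\nu$, and assume that*

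- *$M_\nu(p^\circ)$ is invertible for every $\nu\ge2$;*
- *$\det M_1:\mathbb R^2\to\mathbb C$ vanishes at $p^\circ$ and has invertible derivative there.*

*Then $\dot y=\Phi(y,p)$ has solutions with $y\ne0$ and $(y,p)$ arbitrarily close to $(0,p^\circ)$.*

*Proof.* The determinant has nonzero derivative, so $M_1(p^\circ)$ has rank $q-1$. Let $v$ span its kernel, and let $u$ lie outside its range. On a small closed disc $\mathcal P$ centered at $p^\circ$, we have $\|M_\nu^{-1}\|=O(1/\nu)$ uniformly for $\nu\ge2$, and the matrix
$$N(p)=\begin{pmatrix}M_1(p)&u\\v^*&0\end{pmatrix}$$
is invertible. Given $\varepsilon>0$ and $(y,p)$, let $(\eta,\chi)$ solve
$$M_1(p)\eta+\chi u=\hat r_1,\qquad v^*\eta=\varepsilon.$$
By Cramer's rule, $\chi=\varepsilon h(p)+\ell_p(\hat r_1)$, where $h=\det M_1/\det N$ and $\ell_p$ is a linear form depending continuously on $p$. The map $h$ is a local diffeomorphism at $p^\circ$, with $h(p^\circ)=0$.

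Send $(y,p)$ to $(\tilde y,\tilde p)$, where
$$\tilde y(s)=2\operatorname{Re}\Big(\eta e^{is}+\sum_{\nu\ge2}M_\nu(p)^{-1}\hat r_\nu e^{i\nu s}\Big),\qquad\tilde p=h^{-1}\big(-\ell_p(\hat r_1)/\varepsilon\big).$$
By Parseval's identity, both the $H^1$ norm and the supremum norm of $\tilde y$ are at most $A(\varepsilon+\|r\|)$, for a constant $A$. If $\|y\|\le2A\varepsilon$, then $\|r\|=o(\varepsilon)$. So for small $\varepsilon$ the map is defined on $\{\|y\|\le2A\varepsilon\}\times\mathcal P$ and takes this set into a compact subset of itself. It is continuous, because the series converges uniformly.

By Schauder's theorem there is a fixed point. At it $\chi=0$, so $M_\nu\hat y_\nu=\hat r_\nu$ for all $\nu\ge1$, which is the differential equation. Moreover $v^*\hat y_1=\varepsilon\ne0$, and $(y,p)\to(0,p^\circ)$ as $\varepsilon\to0$. ∎

**Lemma 8 (Realization on a road).** *Let $z$ and $\rho$ be continuous functions with a common period and with means $\bar z$ and $\bar\rho$. Suppose that, for some $\tau>0$,*
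$$\dot\rho(t)=z(t)-z(t-\tau),\qquad\tau(\bar z-\min z)<\bar\rho<\tau\bar z.\tag{14}$$
*For every $c>\max z$, there is a road of capacity $c$ on which the inflow $z\mathbf 1_{[-\tau,\infty)}$ produces content $\rho(t)$ and outflow $z(t-\tau)$ for $t\ge0$.*

*Proof.* We have $\rho(t)=\int_{t-\tau}^tz-b$, with $b=\tau\bar z-\bar\rho$. Let $k_1=\min z$. By (14), $0<b<\tau k_1$. Take
$$m(k)=\max\{(\tau-b/k_1)k,\ \tau k-b\}.$$
Then $\beta$ has slope at most $k_1$ on $[0,\tau]$ and slope $c$ afterwards, and $\beta(\tau)=b$. So for $t\ge0$ the maximum in (3) is attained at $u=\tau$. ∎

We shall also use the identity
$$\frac{i\omega}{1-e^{-i\varphi}}=\frac\omega2\Big(\cot\frac\varphi2+i\Big),\qquad\varphi\notin2\pi\mathbb Z.\tag{15}$$

### A. Proof of Theorem 3(i)

By continuity, (7) fails at a point $\rho^\circ$ with positive coordinates, say for links $1,2,3$. Let $J_{ej}=\lambda_0\partial_jG_e(\rho^\circ)$ for $e,j\le3$. Let $\sigma^*$ be the supremum of the imaginary parts of the eigenvalues of $J-D$, over all real diagonal matrices $D$. It is at most $\|J-J^T\|/2$.

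We claim that $\sigma^*>0$. Put $\pi_+=J_{12}J_{23}J_{31}$ and $\pi_-=J_{13}J_{32}J_{21}$, so that $\pi_+\ne\pi_-$. Choose $D$ so that the $e$-th diagonal entry of $J-D$ is $\sqrt{\pi_+\pi_-}/(J_{jl}J_{lj})$, where $\{e,j,l\}=\{1,2,3\}$. All principal $2\times2$ minors then vanish, and the characteristic polynomial is
$$\zeta^2\big(\zeta-\operatorname{tr}(J-D)\big)-(\sqrt{\pi_+}-\sqrt{\pi_-})^2.$$
The trace is positive, so this polynomial has exactly one real root, counted with multiplicity. The claim follows.

Adding multiples of $I$ to $D$ shifts real parts. We can therefore fix $D$ such that $J-D$ has an eigenvalue $i\sigma^\circ$ with $\sigma^\circ>\sigma^*/2$. It is simple, being a nonreal eigenvalue of a real $3\times3$ matrix.

For $p=(a,\sigma)$ near $p^\circ=(0,\sigma^\circ)$, put $\omega=2\sigma$, and define $\varphi_e\in(0,2\pi)$ by $\sigma\cot(\varphi_e/2)=D_{ee}+a$. For $y\in\mathbb R^3$, padded with zeros, let $g_e(y)=\lambda_0G_e(\rho^\circ+y)$. Set
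$$\Phi_e(y,p)(s)=\frac{g_e(y(s))-g_e(y(s-\varphi_e))}{\omega},\qquad e\le3.$$
Then $L_\nu=\omega^{-1}\operatorname{diag}(1-e^{-i\nu\varphi_e})J$. By (15), $\det M_1$ is a nonvanishing smooth multiple of $\det\big((a+i\sigma)I-(J-D)\big)$. So it vanishes at $p^\circ$ with invertible derivative.

Suppose that $M_\nu(p^\circ)\xi=0$, with $\nu\ge2$ and $\xi\ne0$. Then $\xi$ vanishes outside $E=\{e:\nu\varphi_e\notin2\pi\mathbb Z\}$. By (15), $i\nu\sigma^\circ$ is an eigenvalue of the principal submatrix $J_E$ minus a real diagonal matrix. If $|E|\le2$, such a matrix has real eigenvalues, since its off-diagonal entries are positive. If $|E|=3$, we contradict $\nu\sigma^\circ>\sigma^*$. So Lemma 7 applies.

Take one of its solutions, and set $y_e=0$ and $\varphi_e=0$ for $e>3$. For all $e\le d$, put
$$\rho_e(t)=\rho_e^\circ+y_e(\omega t),\qquad z_e(t)=g_e(y(\omega t)),\qquad\tau_e=(\varphi_e+2\pi l)/\omega,\tag{16}$$
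where $l$ is a positive integer. Then $\dot\rho_e(t)=z_e(t)-z_e(t-\tau_e)$ for every $e$. First fix $l$ so that $\tau_eg_e(0)>\rho_e^\circ$ for all $e$ at $p=p^\circ$. Then take $(y,p)$ so close to $(0,p^\circ)$ that (14) holds. Lemma 8 provides roads of capacity $2\lambda_0$ on which (16) solves (4). Since $y\ne0$, some $z_e$ is nonconstant, and so is $f_e=z_e(\cdot-\tau_e)$. ∎

### B. Proof of Theorem 3(ii)

Keep these roads and this solution, and let $P$ be its period. We add a fork that turns the oscillation into a loss. Since
$$\sum_ef_e^*=\lambda_0=\sum_e\bar z_e<\sum_e\max f_e,$$
there are a link $e$ and a number $c$ with $f_e^*<c<\max f_e\le\lambda_0$. Choose an interval $I$ of length less than $P$ on which $f_e>c$, and put $\Delta=\int_I(f_e-c)>0$.

Let link $e$ end at a new node $1$, and add three initially empty roads:

- road $a$, from node $1$ to the destination, with capacity $c$;
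- road $b$, from node $1$ to a new node $2$, with capacity $2\lambda_0$;
- a road from node $2$ to the destination, with capacity $\Delta/(4P)$.

All three have $m(k)=\tau k$, where $\tau=\Delta/(8\lambda_0)$. Node $1$ uses the logit rule
$$G_a=\frac1{1+\exp\big(\eta(\rho_a-\rho_b-\Delta/4)\big)},$$
with $\eta>0$ so large that $\lambda_0e^{-\eta\Delta/8}<\min\{c,\Delta/(4P)\}$.

In the well-mixed limit flow, $f_a^*\le f_e^*<c$. A solution of (5) at node $1$ therefore has $x_a=\tau f_a^*\le\Delta/8$, so $f_b^*\le\lambda_0e^{-\eta\Delta/8}<\Delta/(4P)$. Every node thus has positive residual capacity, and $R>0$.

In the actual solution, (3) gives $\rho_b\le\tau\lambda_0=\Delta/8$. Whenever $\rho_a\ge\Delta/2$, we have $z_a\le\lambda_0e^{-\eta\Delta/8}<c$. At such times the maximizer in (3) for road $a$ exceeds $\tau$, so $f_a=c$, as in the proof of Proposition 1. Hence $\rho_a\le\Delta/2$ at all times.

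During each periodic copy of $I$, road $a$ therefore receives at most $c|I|+\Delta/2$, and road $b$ receives at least $\Delta/2$. The last road discharges at most $\Delta/4$ per period. The total content thus grows at an average rate of at least $\Delta/(4P)$, and conservation of mass gives the claim. ∎

### C. Proof of Corollary 1

Theorem 1 shows that (i) implies (ii), and Proposition 1 shows that (ii) implies (iii). Assume (iii). By Theorem 3, the identity (7) holds everywhere.

Fix $\rho$ and let $K_{ej}=\partial_jG_e/a_j$. The columns of $K$ sum to zero because $\sum_eG_e=1$. Its rows sum to zero because $G$ is constant in the direction $(1/a_j)_j$. Put $\pi_1=1$ and $\pi_e=K_{1e}/K_{e1}$ for $e\ne1$. By (7), $\pi_eK_{ej}=\pi_jK_{je}$ for all $e,j$.

If $\pi_e$ is maximal, then $K_{ej}\le K_{je}$ for every $j$. Row $e$ and column $e$ have the same sum, so equality holds throughout. Hence $\pi$ is constant and $K$ is symmetric, which is (i). ∎

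### D. Proof of Theorem 4

Fix any $\rho^\circ$ with positive coordinates, and let $q_e=G_e(\rho^\circ)$. The parameter is now $p=(\varphi_1,\varphi_2)$, and $\omega>0$ will be a constant. For small $y\in Y$, the equation
$$\Lambda(s)=\lambda_0+G_2\big(\rho^\circ+y(s-\varphi_2)\big)\,\Lambda(s-\varphi_2)$$
has a unique continuous periodic solution, given by a Neumann series, since $q_2<1$. Put
$$z_e=\Lambda\,G_e(\rho^\circ+y),\qquad\Phi_e(y,p)=\frac{z_e-z_e(\cdot-\varphi_e)}\omega .$$
The series shows that $\Phi$ has the continuity and the uniform expansion required in Lemma 7.

We have $z_1+z_2=\lambda_0+z_2(\cdot-\varphi_2)$ and $z_1/z_2=G_1/G_2$. Write $u_e=1-e^{-i\nu\varphi_e}$. In mode $\nu$, these two relations linearize to
$$\hat z_1=-u_2\hat z_2,\qquad\frac{\hat z_1}{q_1}-\frac{\hat z_2}{q_2}=-\kappa_1\hat y_1+\kappa_2\hat y_2,$$
where subscripts now denote links, and
$$\kappa_1=\frac{\lambda_0\,\partial_1G_2(\rho^\circ)}{q_1^2q_2}>0,\qquad\kappa_2=\frac{\lambda_0\,\partial_2G_1(\rho^\circ)}{q_1^2q_2}>0.$$
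Hence $L_\nu$ is uniformly bounded and has rank at most one, and
$$\det M_\nu=i\nu\Big(i\nu+\frac{u_2(\kappa_1u_1+\kappa_2)}{\omega\,(u_2/q_1+1/q_2)}\Big).$$
This is nonzero if $u_2=0$. Otherwise, by (15), it is a nonvanishing smooth multiple of
$$\Big[\frac{\nu\omega}{2q_2}\cot\frac{\nu\varphi_2}2+\kappa_1(1-\cos\nu\varphi_1)+\kappa_2\Big]+i\big[\nu\omega\xi+\kappa_1\sin\nu\varphi_1\big],\qquad\xi=\frac1{q_1}+\frac1{2q_2}.$$

Choose $\omega=\sqrt3\,\kappa_1/(2\xi)$ and $\varphi_1^\circ=5\pi/3$. The imaginary part then vanishes for $\nu=1$ and is positive for $\nu\ge2$. Choose $\varphi_2^\circ\in(0,2\pi)$ so that the real part vanishes for $\nu=1$. In that mode, the imaginary part depends only on $\varphi_1$ and has nonzero derivative at $\varphi_1^\circ$, while the real part has nonzero derivative in $\varphi_2$. So Lemma 7 applies.

Rescale time and choose the delays as in (16), with $l$ large and then $y$ small. Lemma 8 gives two roads on which the resulting functions solve (8), with inflows below capacity. If $f_1$ were constant, then so would be $z_1$, and averaging $z_1+z_2=\lambda_0+f_2$ would give $z_1=\lambda_0$ and $z_2=f_2$. Both contents would then be constant, contradicting $y\ne0$. ∎

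## VII. Conclusion

On well-mixed links, local responsiveness is enough for convergence and resilience. On extended links it is not. Symmetric policies on acyclic networks retain the limit flow and both resilience values for every link in the class considered. Among strictly responsive policies, a single violation of the triangle identity allows oscillations and loss of throughput, and a single loop allows oscillations even under symmetry.

Some questions remain. The characterization is exact for strictly responsive policies that depend on weighted differences of contents, but for other policies a gap is left between (6) and (7). The periodic solutions have small amplitude and are built on specially chosen roads, and we have not studied their stability or the largest possible loss. Spillback across junctions and delayed observation of the contents lie outside the model.

## References

[1] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Robust distributed routing in dynamical flow networks – Part I: Locally responsive policies and weak resilience," arXiv:1102.1107, 2011. Journal version: *IEEE Trans. Automat. Control*, vol. 58, no. 2, pp. 317–332, 2013.

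[2] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Robust distributed routing in dynamical flow networks – Part II: Strong resilience, equilibrium selection and cascaded failures," arXiv:1103.4893, 2011.

[3] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," *IEEE Trans. Control Netw. Syst.*, vol. 2, no. 1, pp. 57–67, 2015.

[4] M. Garavello and B. Piccoli, *Traffic Flow on Networks*. AIMS, 2006.

[5] A. Keimer and A. Bayen, "Routing on traffic networks incorporating past memory up to real-time information on the network state," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 3, 2020.

[6] T. Toso, A. Y. Kibangou, and P. Frasca, "Impact on traffic of delayed information in navigation systems," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[7] S. Garjani, A. Cherukuri, B. Jayawardhana, and N. Monshizadeh, "Stability of information-based routing in dynamic transportation networks," arXiv:2601.13066, 2026.

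[8] S. R. Balseiro, V. S. Mirrokni, and B. Wydrowski, "Load balancing with network latencies via distributed gradient descent," arXiv:2504.10693, 2025.

[9] S. R. Balseiro et al., "DLB: Distributed load balancing at scale for generative AI inference," arXiv:2609.21079, 2026.

[10] D. Angeli, "Systems with counterclockwise input–output dynamics," *IEEE Trans. Automat. Control*, vol. 51, no. 7, 2006.

[11] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Automat. Control*, vol. 53, no. 4, 2008.

[12] N. C. Martins, J. Certório, and M. S. Hankins, "Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning," preprint, 2024.

[13] S. N. Kružkov, "First order quasilinear equations in several independent variables," *Math. USSR-Sbornik*, vol. 10, 1970.

[14] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.

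[15] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[16] T. Bonald, M. Jonckheere, and A. Proutière, "Insensitive load balancing," in *Proc. ACM SIGMETRICS/Performance*, 2004.

[17] C. F. Daganzo, "A variational formulation of kinematic waves: Basic theory and complex boundary conditions," *Transp. Res. B*, vol. 39, 2005.

[18] A. Bressan and K. Han, "Optima and equilibria for a model of traffic flow," *SIAM J. Math. Anal.*, vol. 43, 2011.

[19] D. McFadden, "Econometric models of probabilistic choice," in *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.

[20] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.
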